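# The Price of Forgetting: Nearly Matching Memory and Rollout Bounds for Parameter Critics on Sigmoid Network Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy rollouts an agent with $S$ bits of memory needs to find a policy in the unit ball of $\mathbb R^p$ whose squared projected gradient is at most $\delta$. The expected return is assumed to be a one-hidden-layer sigmoid network of arbitrary width, with a bounded weight norm of order $s\ge2$. For $s=2$, the case of a Lipschitz gradient, the answer is $\max\{\delta^{-3}S^{-3/2},\delta^{-2}\}$ in the following sense. Every algorithm needs this many rollouts, up to an arbitrarily small power of $\delta$, once $p$ exceeds a constant that depends on that power. An algorithm with unrestricted computation attains the rate when its rollouts and memory are allowed extra factors polynomial in $p$ and $\log(1/\delta)$. Thus, on this class, the rate $\delta^{-2}$ suggested for parameter critics is optimal, and reaching it takes about $\delta^{-2/3}$ bits. We obtain the corresponding tradeoff for every $s\ge 2$.

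## I. Introduction

An agent that searches over policy parameters sees its expected return $J$ only through noisy rollouts. Finite-difference methods use each rollout once, and they reach a squared gradient norm of $\delta$ with $O(p^2\delta^{-3})$ rollouts [2]. Cerviño, Kumar and Ribeiro [1] observed that a rollout stays informative about $J$ after the policy has moved on. Their *parameter critic* fits a sigmoid network to all of these *imperishable* samples.

The analysis in [1] gives $O(\delta^{-2})$ rollouts if the average uniform error of the critic over $T$ steps decays like $T^{-3/2}$. As its authors note, such a fit may be out of reach with noisy data. Their cartpole experiment also keeps only the last 50 rollouts, for lack of memory. We therefore ask what the best possible rate is when $J$ is exactly a sigmoid network, and how much must be remembered to reach it.

Both questions are answered by the function
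$$\Phi_s(\delta,S)=\Big(\delta^s\min\{S,\ \delta^{-s/(2s-1)}\}\Big)^{-3/(2s-2)},\tag{1}$$
where $S$ is the memory in bits and $s\ge2$ is the order of a norm bound on the network. Our main result, Theorem 2, states that for every $\zeta>0$, every algorithm needs $\delta^\zeta\Phi_s(\delta,S)$ rollouts on the unit ball of a sufficiently large fixed dimension. Theorem 1 gives a critic that attains (1), up to factors polynomial in $p$ and $\log(1/\delta)$ in both resources. For $s=2$, the curve runs from the rate $\delta^{-3}$ of [2] to the rate $\delta^{-2}$ of [1]. At the latter end we also determine the dependence on the dimension, $\widetilde\Theta(p\delta^{-2})$.

The closest upper bound is that of Dong, Yang and Ma [3]. They learn a model online and find approximate local maxima of two-layer networks from $\widetilde O(\delta^{-4})$ *noiseless* rewards. For noisy values and a Gaussian process surrogate, the rate in [4] corresponds to $\delta^{-3}$. Lower bounds for stationary points are known in high dimension [5], [6], and recently in fixed dimension with exact oracles [7], [8]. They concern general smooth functions and do not involve memory. Memory lower bounds are known for convex optimization, where the threshold is a power of the dimension [9]. Here the dimension is fixed and the threshold is a power of the accuracy. To our knowledge, neither side of the tradeoff (1) was known.

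## II. Reinforcement Learning as Black Box Optimization with Bounded Memory

A rollout of the policy with parameter $\theta\in\mathbb R^p$ produces a return $\hat J(\theta)$. As in [1], let $\sigma(x)=1/(1+e^{-2x})$.

**Assumption 1 (Network Return).** For a given $s\ge2$ and some finite $N$,
$$J(\theta)=\sum_{i=1}^Nc_i\,\sigma(\langle a_i,\theta\rangle+b_i),\qquad \sum_{i=1}^N|c_i|(1+\|a_i\|)^s\le1 .$$

**Assumption 2 (Unbiased Rollouts).** Given the past, $\hat J(\theta)$ has mean $J(\theta)$ and second moment at most one.

The width $N$ is unrestricted. Assumption 1 bounds $|J|$, $\|\nabla J\|$ and $\|\nabla^2J\|$ by one, so it implies the regularity assumptions of [1].

### A. Stationary Policies

A sigmoid network is nearly flat at most distant points, so the search must be confined to a bounded set. Let $\Theta$ be the closed unit ball and $\Pi$ the projection onto it. We measure stationarity by the projected gradient
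$$\mathcal G(\theta)=\Pi(\theta+\nabla J(\theta))-\theta .$$
The output must lie in $\Theta$. Rollouts may be taken anywhere in $\mathbb R^p$, as Gaussian perturbations require.

### B. Bounded Memory

An *$S$-bit algorithm* holds a state in $\{0,1\}^S$ between rollouts, starting from a fixed state. It chooses each query, and finally its output $\hat\theta$, from the current state. It computes the next state from the current state and the observed return. These maps are arbitrary measurable functions, and they may depend on the rollout index and on a random seed at no cost. The case $S=\infty$ allows the whole history.

Actor parameters, critic weights and replay buffers all count toward $S$. We write $T_s(p,\delta,S)$ for the fewest rollouts with which an $S$-bit algorithm guarantees $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\delta$ under Assumptions 1 and 2.

## III. Variance Reduction with a Bounded Buffer

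A large smoothing radius gives gradient estimates with low variance and high bias. We use a large radius and let critics learn the bias. In this section and in the proof of Theorem 1, constants depend only on $s$.

Let $J_\mu(\theta)=\mathbb EJ(\theta+\mu u)$ with $u\sim\mathcal N(0,I_p)$. Put $\nu=\lceil s\rceil+1$ and $\omega_j=(-1)^{j-1}\binom\nu j$, and define
$$K_rJ=\sum_{j=1}^\nu\omega_jJ_{jr}.$$
Draw $j$ uniformly from $\{1,\dots,\nu\}$ and $\tilde\theta$ uniformly from the segment $[\theta,\theta+\Delta]$. Each of
$$Z_r(\theta)=\nu\omega_j\hat J(\theta+jru)\frac{u}{jr},\qquad 
D_r(\theta,\Delta)=\nu\omega_j\hat J(\tilde\theta+jru)\frac{\langle u,\Delta\rangle u-\Delta}{(jr)^2}$$
costs one rollout. By Gaussian integration by parts, their means are $\nabla K_rJ(\theta)$ and $\nabla K_rJ(\theta+\Delta)-\nabla K_rJ(\theta)$. Moreover,
$$\mathbb E\langle Z_r,v\rangle^2\le C\|v\|^2/r^2,\qquad \mathbb E\|D_r\|^2\le Cp\|\Delta\|^2/r^4.\tag{2}$$

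Fix a buffer parameter $1\le n\le\delta^{-s/(2s-1)}$. With $c_1$ small and $C_1$ large, set
$$\varepsilon=\frac{\sqrt\delta}{C_1\log(2/\delta)},\quad r=(\varepsilon\sqrt n)^{1/(s-1)},\quad \alpha=\frac{\varepsilon^2r^2}p,\quad \eta=\frac{c_1\varepsilon r^3}p,\quad T_0=\Big\lceil\frac p{(\varepsilon r)^3}\Big\rceil .$$
Let $r_i=2^{-i}r$, and let $I\ge 0$ be the least index with $r_I^{s-1}\le\varepsilon$. For $0\le i<I$, critic $i$ learns the field
$$g_i=\nabla(K_{r_{i+1}}-K_{r_i})J .$$
It predicts by the rule of Lemma 2, applied to the dictionary of Lemma 1 (see the Appendix). Its prediction is a function of its buffer and the current parameter. Put $n_i=r_i^{2s-2}/\varepsilon^2$ and $\varpi_i=6pn_i\log(1/\varepsilon)/T_0$.

> **Algorithm 1: Parameter Critic with a Bounded Buffer**
>
> Set $\theta_1=0$, and let $m_1$ be the average of $\lceil1/\alpha\rceil$ copies of $Z_r(\theta_1)$. For $t=1,\dots,T_0$:
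> 1. Let $\hat g_{i,t}$ be the prediction of critic $i$ at $\theta_t$, and put $v_t=m_t+\sum_{i<I}\hat g_{i,t}$.
> 2. Set $\theta_{t+1}=\Pi(\theta_t+\eta v_t)$ and $\Delta_t=\theta_{t+1}-\theta_t$.
> 3. For each $i<I$, with probability $\varpi_i$, average $\lceil C(\varepsilon r_i)^{-2}\rceil$ copies of $Z_{r_{i+1}}(\theta_t)-Z_{r_i}(\theta_t)$. Store $\theta_t$ and this average permanently in buffer $i$.
> 4. Set $m_{t+1}=(1-\alpha)\big(m_t+D_r(\theta_t,\Delta_t)\big)+\alpha Z_r(\theta_{t+1})$.
>
> Output $\theta_t$ for a uniformly random $t\le T_0$ drawn in advance.

Step 4 is the momentum estimator of [10] with the Hessian-vector correction of [11]. The critics use a variant of exponentiated gradient [12], trained on randomly chosen rounds as in [13].

**Theorem 1.** *Let $s\ge2$, $p\ge1$, $0<\delta\le1/2$ and $1\le n\le\delta^{-s/(2s-1)}$. Under Assumptions 1 and 2, a finite precision implementation of Algorithm 1 satisfies $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\delta$. It uses at most*
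$$Cp\,\Phi_s(\delta,n)\log^8(2/\delta)\ \text{ rollouts}\qquad\text{and}\qquad Cp^2n\log^2(2p/\delta)\ \text{ bits}.$$

*Proof.* See Appendix B. ∎

Theorem 1 needs no hypothesis on the accuracy of the critic. It does not bound computation: a direct evaluation of the critics takes time exponential in $p$.

## IV. Lower Bounds

Our main result shows that no other use of memory improves these exponents.

**Theorem 2.** *Let $s\ge2$ and $0<\zeta<1$. There are $p_0=O_s(\zeta^{-3})$ and $\delta_0=\delta_0(s,\zeta)>0$ such that, for all $p\ge p_0$, $0<\delta\le\delta_0$ and $S\in\{1,2,\dots,\infty\}$,*
$$T_s(p,\delta,S)\ge\delta^{\zeta}\,\Phi_s(\delta,S).$$
*This holds even if every return is $+1$ or $-1$.*

*Proof.* See Appendix C. ∎

Such returns come from a one-step MDP. The policy plays the action $\theta$, and the system moves to a state with reward $\pm1$ with probability $(1\pm J(\theta))/2$. Observing whole trajectories therefore does not help.

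The following calculation explains the exponent. The hard return is built from $K$ small search problems of height $h$ and diameter $r$, with slope $h/r\approx\sqrt\delta$. Their supports are disjoint, so together they have network norm only about $h\sqrt K\,r^{-s}$. Setting this norm to one gives $h=(\delta^sK)^{1/(2s-2)}$. Reaching a stationary point calls for their solutions about $1/h$ times, and solving one costs $h^{-2}$ rollouts. If $K$ is somewhat larger than $S$, the agent must keep solving problems that it has already solved, and it pays $h^{-3}$. At $K=1/h$ nothing repeats, and further memory is of no use.

Hidden ascending paths are a standard device, and nested ones appear in [8]. Forcing recomputation through a layered graph is an idea from pebbling and memory-bound functions [14], [15]. The representation by networks uses Barron's Fourier estimate [16] and the Radon transform, as in [17]. Our contribution is to realize a graph of shared subproblems as a network of small norm with no other stationary points, and to bound the cost of recomputation from noisy returns.

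### A. When to Keep Samples

The table lists the exponents given by Theorems 1 and 2, omitting $\zeta$, logarithms and factors of $p$.

| Order | Rollouts with polylogarithmic memory | Rollouts with unlimited memory | Bits needed for the best rate |
|---|---|---|---|
| $s=2$ | $\delta^{-3}$ | $\delta^{-2}$ | $\delta^{-2/3}$ |
| $s=3$ | $\delta^{-9/4}$ | $\delta^{-9/5}$ | $\delta^{-3/5}$ |
| $s\ge2$ | $\delta^{-3s/(2s-2)}$ | $\delta^{-3s/(2s-1)}$ | $\delta^{-s/(2s-1)}$ |

For $s=2$ and $p\ge p_0$, a critic of fixed width with a buffer of fixed length, stored at logarithmic precision, needs $\delta^{-3+2\zeta}$ rollouts for small $\delta$. Any method that uses $O(\delta^{-2})$ rollouts must hold $\Omega(\delta^{-2(1-\zeta)/3})$ bits. With enough memory, Theorem 1 also has the right dependence on $p$.

**Proposition 1.** *There is an absolute $c>0$ such that $T_2(p,\delta,\infty)\ge cp\delta^{-2}$ for $p\ge2$ and $0<\delta\le c$. Hence $T_2(p,\delta,\infty)=\widetilde\Theta(p\delta^{-2})$ in this range.*

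*Proof.* See Appendix D. ∎

## V. Future Directions and Conclusion

For network returns of bounded norm, we determined the exchange rate between memory and rollouts, up to an exponent that vanishes as the dimension grows. When $s=2$, stored information is both necessary and sufficient to move from $\delta^{-3}$ to $\delta^{-2}$. Our hard networks are wide, and the tradeoff for returns of a prescribed width remains open. So do the tradeoff in very small dimension, the exact dependence on $p$ along the curve, and the existence of a polynomial time critic with the same guarantees.

## Appendix

### A. Auxiliary Lemmas and Proofs

Lemmas 1 and 2 serve the upper bound, and Lemmas 3–5 the lower bound.

**Lemma 1.** *Under Assumption 1, $\|\nabla J-\nabla K_\mu J\|\le C\mu^{s-1}$ for all $\mu>0$. For each $i<I$ there is a finite set $\mathcal D_i$ of vector fields, independent of $J$, such that:*

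- *every field in $\mathcal D_i$ has norm at most $\beta_i=Cr_i^{s-1}$;*
- *$\log|\mathcal D_i|\le Cp\log(1/\varepsilon)$;*
- *some convex combination of $\mathcal D_i$ is within $C\varepsilon$ of $g_i$ on $\Theta$.*

*Proof.* Write $\sigma_{a,b}=\sigma(\langle a,\cdot\rangle+b)$. Up to sign, $\nabla(\sigma_{a,b}-K_\mu\sigma_{a,b})$ is $a$ times the expected $\nu$th finite difference of $\sigma'$ with step $\mu\langle a,u\rangle$. Its norm is at most
$$C\|a\|\min\{1,(\mu\|a\|)^\nu\}\le C\|a\|^s\mu^{s-1}.$$
This proves the first claim. It also shows that $g_i$ is a convex combination of zero and the fields
$$\pm(1+\|a\|)^{-s}\nabla(K_{r_{i+1}}-K_{r_i})\sigma_{a,b},$$
each of norm at most $\beta_i$.

Since $r\le1$, each such field is a linear combination, with bounded coefficients, of $2\nu$ terms
$$(1+\|a\|)^{-s}\,a\;\mathbb E\,\sigma'(\langle a,\theta\rangle+b+\mu\|a\|\xi),\qquad \xi\sim\mathcal N(0,1),\quad \mu\le\nu .$$
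For $\theta\in\Theta$, these terms are $C$-Lipschitz in $(a,b)$. They are $O(\varepsilon)$ if $\|a\|>1/\varepsilon$. They are also $O(\varepsilon)$ if $\|a\|\le1/\varepsilon$ and $|b|>\varepsilon^{-3}$, because $\mathbb P(|\xi|>1/\varepsilon)\le\varepsilon$ and $\sigma'$ decays exponentially. Let $\mathcal D_i$ consist of zero and the fields indexed by an $\varepsilon$-net of the remaining pairs $(a,b)$. ∎

**Lemma 2.** *Let $\mathcal D$ be a finite set of fields of norm at most $\beta$, with a convex combination $g^\circ$ within $C\varepsilon$ of a field $g$ on $\Theta$. Points $\theta_t\in\Theta$ are chosen adaptively. After predicting $\hat g_t$, the learner receives a label $Z_t$ with probability $\varpi$, independently of the past. The label has conditional mean $g(\theta_t)$ and conditional covariance at most $\varepsilon^2I_p$.*

*Start from weights $w(f)=1$, and let $\hat g_t$ be the $w$-weighted average of $f(\theta_t)$ over $f\in\mathcal D$. On receiving a label, multiply $w(f)$ by $1+x_f+x_f^2$, where*
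$$x_f=\lambda\langle Z_t-\hat g_t,\ f(\theta_t)-\hat g_t\rangle,\qquad\lambda=1/(32\beta^2).$$
*Then*
$$\frac1{T_0}\sum_{t\le T_0}\mathbb E\|\hat g_t-g(\theta_t)\|^2\le C\Big(\frac{\beta^2\log|\mathcal D|}{\varpi T_0}+\varepsilon^2\Big).$$

*Proof.* Write $g^\circ=\sum_fu_ff$ and $e=g(\theta_t)-\hat g_t$. The potential
$$\Psi=\log\sum_fw(f)-\sum_fu_f\log w(f)$$
is nonnegative and starts at $\log|\mathcal D|$.

In a labelled round, $\mathbb Ex_f^2\le\frac\lambda8(\varepsilon^2+\|e\|^2)$ conditionally on the past. The weighted average of $x_f$ is zero, so the first term of $\Psi$ grows by at most the weighted average of $x_f^2$. For the second term, use $\log(1+x+x^2)\ge x-x^2$, which holds for all real $x$. The expected decrease of $\Psi$ is thus at least
$$\lambda\langle e,g^\circ(\theta_t)-\hat g_t\rangle-\tfrac\lambda4(\varepsilon^2+\|e\|^2)\ge\lambda\big(\tfrac12\|e\|^2-C\varepsilon^2\big).$$
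Multiply by $\varpi$ and sum over $t$. ∎

For a function $g$ on $\mathbb R^D$, let $\|g\|_{(s)}$ be the infimum of $\int(1+\|a\|)^s\,d|\mathfrak m|$ over signed measures $\mathfrak m$ such that $g=\int\sigma_{a,b}\,d\mathfrak m(a,b)$ everywhere. Then $\sup|g|\le\|g\|_{(s)}$, and for a linear map $U$,
$$\|g\circ U\|_{(s)}\le\max\{1,\|U\|\}^s\,\|g\|_{(s)}.\tag{3}$$

**Lemma 3.** *Let $g\in C^\infty(\mathbb R^D)$ be supported in a set of volume $V$ inside the centered ball of radius $R$. Suppose its derivatives of orders $0$ to $D+\nu+1$ are bounded by $H$. Then $\|g\|_{(s)}\le C_{s,D}\,RH\sqrt V$.*

*Proof.* First let $h\in C_c^\infty(\mathbb R)$. The Fourier transform of $\sigma'$ is $F(\xi)=(\pi\xi/2)/\sinh(\pi\xi/2)$, which is smooth and positive. Take a smooth even dyadic partition of unity $1=\sum_{j\ge0}\psi_j$. Here $\psi_0$ has compact support, and $\psi_j=\psi_*(2^{-j}\cdot)$ for $j\ge1$, with $\psi_*$ compactly supported away from zero. Define $c_j$ by
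$$\hat c_j(\xi)=\widehat{h'}(\xi)\,\psi_j(\xi)/F(2^{-j}\xi).$$
For $j\ge1$, this is $2^{-j\nu}\widehat{h^{(\nu+1)}}$ times a dilate of a fixed $C_c^\infty$ function. Hence $\|c_j\|_1\le C2^{-j\nu}\|h^{(\nu+1)}\|_1$. Similarly, $\|c_0\|_1\le C\|h'\|_1$.

The function $\sum_j\int c_j(b)\,\sigma(2^j(u-b))\,db$ has derivative $h'$ and vanishes at $-\infty$, so it equals $h$. Since $\nu>s$,
$$\|h\|_{(s)}\le C\big(\|h'\|_1+\|h^{(\nu+1)}\|_1\big).\tag{4}$$

Now let $D$ be odd. Fourier inversion in polar coordinates gives
$$g(x)=c_D\int_{\|w\|=1}h_w(\langle w,x\rangle)\,dw,\qquad h_w(u)=\int_{\mathbb R}\hat g(\rho w)\rho^{D-1}e^{i\rho u}\,d\rho .$$
The function $h_w$ is a real multiple of the $(D-1)$th derivative of $u\mapsto\int_{\langle w,x\rangle=u}g$. It is therefore supported in $[-R,R]$, and
$$\|h_w^{(j)}\|_1\le2R\int|\hat g(\rho w)||\rho|^{D-1+j}d\rho .$$
By (4), Cauchy–Schwarz and Plancherel,
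$$\|g\|_{(s)}\le CR\int|\hat g(\xi)|(1+\|\xi\|)^{\nu+1}d\xi\le CR\,\|g\|_{W^{D+\nu+1,2}}\le CRH\sqrt V .$$

For even $D$, apply this argument to $g(x)\chi(x_{D+1})$, where $\chi$ is a fixed bump with $\chi(0)=1$, and restrict to $x_{D+1}=0$. The same number of derivatives suffices, because $D>(D+1)/2$. ∎

**Lemma 4.** *Suppose an algorithm has $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\delta$ for $\pm1$ returns under Assumption 1. Then it has the same guarantee for every $J$ with $\|J\|_{(s)}<1$.*

*Proof.* Represent $J$ by a measure $\mathfrak m$ of weighted mass at most one. Sample $N$ neurons from the law proportional to $(1+\|a\|)^s|\mathfrak m|$. Their importance-weighted average $J_N$ satisfies Assumption 1.

As a function of $(a,b)$, $\sigma_{a,b}(\theta)$ is an average of half-space indicators. The Vapnik–Chervonenkis uniform law of large numbers therefore gives $\sup_{\mathbb R^p}|J_N-J|\to0$ almost surely. The gradients are uniformly Lipschitz and converge on a countable dense set, so they converge uniformly on $\Theta$. Thus the law of the output converges in total variation, and $\mathcal G$ converges uniformly. ∎

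**Lemma 5.** *A randomized procedure accesses independent random variables in two ways. It may reveal a variable. It may also test an event that involves only unrevealed variables and has prior probability at most $\pi_0$; if the test succeeds, the variables involved are revealed. If it makes at most $Q$ tests, the probability of $n$ or more successes is at most $(Q\pi_0)^n$.*

*Proof.* Fix a set $X$ of $n$ test indices. Modify the procedure so that it declares each test outside $X$ a failure without looking, and halts if a test in $X$ fails. In the modified procedure, unrevealed variables keep their prior law. All tests in $X$ therefore succeed with probability at most $\pi_0^n$.

If $X$ is the set of the first $n$ successes of the original procedure, the two procedures agree through the last test in $X$. Sum over the at most $Q^n$ sets $X$. ∎

### B. Proof of Theorem 1

We first work with exact arithmetic. Since $(\varepsilon r)^{2s-2}=\varepsilon^{2s}n$ and $\varepsilon^{2s}\le\delta^s\le n^{-(2s-1)}$, we have $n\le1/(\varepsilon r)$. Also $1<n_i\le n$ for $i<I$. It follows that $\varpi_i\le1$ and $I+1\le C\log(2/\delta)$.

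*Accuracy.* Put $e_t=v_t-\nabla J(\theta_t)$, and define
$$X=\frac1{T_0}\sum_t\mathbb E\|\Delta_t/\eta\|^2,\qquad \mathcal E=\frac1{T_0}\sum_t\mathbb E\|e_t\|^2 .$$
By (2), the averages in Step 3 are valid labels for Lemma 2. By Lemmas 1 and 2, each critic has average squared error at most $C\varepsilon^2$.

Let $d_t=m_t-\nabla K_rJ(\theta_t)$. Then $d_{t+1}$ is $(1-\alpha)d_t$ plus conditionally centered noise. By (2), $\mathbb E\|d_1\|^2\le C\varepsilon^2$ and
$$\mathbb E\|d_{t+1}\|^2\le(1-\alpha)\mathbb E\|d_t\|^2+C\alpha\varepsilon^2+Cpr^{-4}\,\mathbb E\|\Delta_t\|^2 .$$
Since $p\eta^2/(\alpha r^4)=c_1^2$, the average of $\mathbb E\|d_t\|^2$ is at most $C\varepsilon^2+Cc_1^2X$. Lemma 1 gives $\nabla J=\nabla K_rJ+\sum_{i<I}g_i+O(\varepsilon)$. Hence
$$\mathcal E\le C(I+1)^2\varepsilon^2+Cc_1^2X.\tag{5}$$

The projection satisfies $\langle v_t,\Delta_t\rangle\ge\|\Delta_t\|^2/\eta$. By smoothness and $\eta\le1/2$,
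$$J(\theta_{t+1})-J(\theta_t)\ge\frac{\|\Delta_t\|^2}{2\eta}-\eta\|e_t\|^2 .$$
Summing gives $X\le4/(\eta T_0)+2\mathcal E\le4\varepsilon^2/c_1+2\mathcal E$. For small $c_1$, this and (5) yield $X+\mathcal E\le C(I+1)^2\varepsilon^2$.

For projection onto a convex set containing $\theta$, the ratio $\|\Pi(\theta+\eta g)-\theta\|/\eta$ is nonincreasing in $\eta$. Therefore $\|\mathcal G(\theta_t)\|\le\|\Delta_t\|/\eta+\|e_t\|$, and
$$\mathbb E\|\mathcal G(\hat\theta)\|^2\le C(I+1)^2\varepsilon^2.\tag{6}$$

*Rollouts.* Stop and output zero if some buffer $i$ would exceed $2\varpi_iT_0$ entries. By Chernoff's bound, this has probability at most $I\varepsilon^2$. Since $\|\mathcal G\|\le1$, (6) still holds.

Because $s\ge2$, we have $n_i/(\varepsilon r_i)^2\le n/(\varepsilon r)^2\le(\varepsilon r)^{-3}$. Each critic thus uses at most $CT_0\log(1/\varepsilon)$ rollouts, and the other steps use at most $3T_0$. The stated bound follows from $T_0\le Cp\,\Phi_s(\delta,n)\log^6(2/\delta)$.

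*Memory.* The $n_i$ decrease geometrically, so the buffers hold $O(pn\log(1/\varepsilon))$ entries of $2p$ numbers each. The weights are recomputed from the buffers. All other registers hold $O(p)$ numbers.

Store numbers on a grid of spacing $\tau=(\delta/2p)^{C_2}$. Round $m_t$ and the running sums randomly and without bias. This adds conditionally centered errors of variance at most $\tau^2$ per coordinate and operation. Round $\theta_{t+1}$ toward zero, and use the actual displacement in Step 4. This keeps the iterate in $\Theta$ and changes both $J(\theta_{t+1})$ and the displacement by at most $\tau\sqrt p$. All coefficients and operation counts above are polynomial in $p/\delta$, so (6) persists for large $C_2$.

Every stored number has a second moment polynomial in $p/\delta$. By Chebyshev's inequality, for large $C_3$ none exceeds $(2p/\delta)^{C_3}$, except with probability $\varepsilon^2$. In that event, stop and output zero. Each number then takes $O(\log(2p/\delta))$ bits.

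Finally, choose $C_1$ so that the right side of (6) is at most $\delta$. ∎

### C. Proof of Theorem 2

Fix integers $k\ge2$ and $1\le q\le k-1$. Constants may now depend on $s$ and $k$. Let $L$ be a sufficiently large multiple of four, and set
$$B=L^k,\quad \Lambda=4BL,\quad M=BL^2,\quad n=B^q/2,\quad m=3k(k+2)+1,$$
$$\varepsilon_0=M^{-((s-1)k+q/2)/s-2s-7}.$$
Steps 1–6 prove the following claim, and Step 7 chooses the parameters.

**Claim.** *Let $p\ge d:=k(2m+1)$ and $\delta\le\varepsilon_0^2/2$. If $S\le B^q/10$, or if $q=k-1$, then $T_s(p,\delta,S)>M^{3k-4}$.*

#### Step 1: The graph

There are levels $V_1,\dots,V_k$. Level $V_1$ consists of the root, and $V_k$ consists of the leaves. Each $v\in V_\ell$ with $\ell<k$ has children $c(v,1),\dots,c(v,B)\in V_{\ell+1}$.

The first $q+1$ levels form a complete $B$-ary tree, so $|V_{q+1}|=2n$. Every later level has $K=B^{q+2}$ nodes. We require:

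**(E)** For $q+1\le\ell<k$, any $n$ nodes of $V_\ell$ have at least $Bn/2$ distinct children.

Independent uniform children violate (E) at a given level with probability at most
$$\binom Kn\binom K{Bn/2}\Big(\frac{Bn}{2K}\Big)^{Bn}\le\Big[2eB^2\Big(\frac e{4B}\Big)^{B/2}\Big]^n<1 .$$
We can therefore fix a graph satisfying (E). Note that $|V_\ell|\le M^{\min(\ell,q)+2}$.

Give the nodes of each level 4-separated *addresses* $\bar w_v$ in the centered ball of radius $L$ in $\mathbb R^m$. The graph and the addresses are public. Each node also has *secrets* $z_{v,1},\dots,z_{v,B}$, all independent and uniform in that ball. Put $z_{v,0}=0$.

#### Step 2: The function

Level $\ell$ has variables $x_\ell=(t_\ell,w_\ell,y_\ell)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. All cutoffs and transitions below are translates and dilates of fixed smooth functions, and all cutoffs take values in $[0,1]$.

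*Paths.* For $1\le j\le B$, let $I_j=[2\Lambda+(j-\frac12)L,\ 2\Lambda+jL]$. Let $b_j$ be a cutoff supported in $I_j$ and equal to one on its middle third. Each node has a path $\gamma_v(t)=(w_v(t),z_v(t))$, which is zero for $t\le2\Lambda$.

- The component $z_v$ moves along the segment from $z_{v,j-1}$ to $z_{v,j}$ during the middle third of $I_j$. It is constant between these moves and after the last one.
- The component $w_v$ equals $\bar w_{c(v,j)}$ on $I_j$. It moves along segments in the gaps, and is constant after $I_B$. For a leaf it is zero.

Then $\|\gamma_v\|\le2L$, and each derivative of $\gamma_v$ of positive order is $O(1)$.

*Tubes.* Let $\phi(\rho)=\exp(-\rho^2/(1-\rho^2))$ for $0\le\rho<1$, and $\phi(\rho)=0$ for $\rho\ge1$. Put
$$\phi_v(t,w,y)=\phi(\|(w,y)-\gamma_v(t)\|).$$
Let $A(t)=\Lambda^2A_0(t/\Lambda)$ be smooth, nonnegative and compactly supported. We require $A(t)=4\Lambda(t+2\Lambda)$ on $[-\Lambda,5\Lambda]$, with $A'\ge0$ to the left of this interval and $A'\le4\Lambda$ to its right.

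*Keys.* Put $\kappa_v=\lambda(t)\psi(\phi_v)$. The cutoff $\psi$ is nondecreasing, zero up to $3/4$, and one from $7/8$ on. The cutoff $\lambda$ is supported in $[\frac52\Lambda,6\Lambda]$ and equals one on $[3\Lambda,5\Lambda]$. It is nondecreasing before the latter interval and nonincreasing after it.

*Masks.* For the root, put $\chi_v=1$. For $v\in V_\ell$ with $\ell>1$, let $\chi_v$ be a product of a cutoff in $t_{\ell-1}$ and a cutoff in $w_{\ell-1}$, such that:

- $\chi_v=1$ if $t_{\ell-1}\in[2\Lambda,\frac52\Lambda]$ and $\|w_{\ell-1}-\bar w_v\|\le1$;
- $\chi_v=0$ unless $t_{\ell-1}\in(\Lambda,3\Lambda)$ and $\|w_{\ell-1}-\bar w_v\|<2$.

Call $v$ *active* at $x$ if $\chi_v>0$. At most one node per level is active. For a nonleaf $v\in V_\ell$,
$$t_\ell\in I_j\ \text{ and }\ \phi_v(x_\ell)>0\quad\Longrightarrow\quad\chi_{c(v,j)}=1.\tag{7}$$

Define
$$f(x)=\sum_{\ell=1}^kM^{-\ell}\Big[-\tfrac12\|x_\ell\|^2+f_\ell(x)\Big],\qquad f_\ell=\sum_{v\in V_\ell}\chi_v\,A(t_\ell)\,\phi_v(x_\ell)\,\Gamma_v .$$
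Here $\Gamma_v=1$ for a leaf, and otherwise
$$\Gamma_v=1-\sum_{j=1}^Bb_j(t_\ell)+\sum_{j=1}^Bb_j(t_\ell)\,\kappa_{c(v,j)}(x_{\ell+1}).\tag{8}$$
Thus the tube of $v$ has $B$ gaps. The $j$th gap is filled when the next level sits at the end of the tube of the $j$th child.

We say that $x$ *hits* $v\in V_\ell$ if $v$ is active, $t_\ell\ge\frac52\Lambda$, and $\|y_\ell-z_{v,B}\|<1$.

#### Step 3: Nearly critical points hit the root

Suppose that
$$\|\nabla_{x_\ell}f(x)\|\le M^{-\ell-1}\quad\text{for every }\ell.\tag{9}$$
Call the root *selected*. If a nonleaf $v\in V_\ell$ is selected, $t_\ell\in I_j$ and $\phi_v(x_\ell)>0$, call $c(v,j)$ selected too. We show, from the deepest level upward, that every selected $v\in V_\ell$ satisfies
$$\phi_v(x_\ell)>7/8\quad\text{and}\quad3\Lambda<t_\ell<5\Lambda.\tag{10}$$

By (7), selected nodes have mask one. With the other levels held fixed, $M^\ell f$ equals, up to a constant,
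$$-\tfrac12\|x_\ell\|^2+A\phi_v\Gamma_v+\beta\kappa_v+M^{-1}f_{\ell+1}.$$
The coefficient $\beta\ge0$ comes from the selected parent, and is zero for the root. The last term is absent for leaves, and depends on $x_\ell$ only through masks. Its gradient is $O(\Lambda^2/M)=O(\Lambda/L)$, and is zero if $t_\ell\le\Lambda$.

Replacing $\Gamma_v$ by one does not change the gradient at $x$. Indeed, if $\phi_v=0$ then $\nabla\phi_v=0$. If $t_\ell$ lies in no $I_j$, then $\Gamma_v=1$ nearby. In the remaining nonleaf case, $c(v,j)$ is selected, so its key equals one by induction, and again $\Gamma_v=1$ near $t_\ell$.

Write $x_\ell=(t,w,y)$ and $P=-\frac12\|x_\ell\|^2+A\phi_v+\beta\kappa_v$. We have shown that $\|\nabla P\|=O(\Lambda/L)$, and that $\|\nabla P\|\le1/M$ if $t\le\Lambda$. This excludes four cases.

- If $t\le-\Lambda$, then $\partial_tP=-t+A'\phi_v\ge\Lambda$.
- If $t\ge5\Lambda$, then $\partial_tP=-t+A'\phi_v+\beta\lambda'\psi(\phi_v)\le-\Lambda$.
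- If $|t|\le\Lambda$, both terms of $\nabla_{w,y}P=-(w,y)+A\nabla_{w,y}\phi_v$ point toward the origin. Hence $\|(w,y)\|\le1/M$, so $\phi_v>7/8$ and $\partial_tP\ge2\Lambda$.
- If $t>\Lambda$ and $\phi_v=0$, then $\partial_tP=-t<-\Lambda$.

So $\Lambda<t<5\Lambda$ and $\phi_v>0$, which gives $\|(w,y)\|\le2L+1$. The derivative of $\phi_v$ in the direction $(1,\gamma_v'(t))$ is zero. Differentiating $P$ in this direction yields
$$t=4\Lambda\phi_v+\beta\lambda'(t)\psi(\phi_v)+O(\Lambda/L).\tag{11}$$
If $\phi_v<1/8$, then $\psi(\phi_v)=0$ and (11) contradicts $t>\Lambda$. If $1/8\le\phi_v\le7/8$, then
$$\|\nabla_{w,y}P\|\ge(A+\beta\lambda\psi')\|\nabla_{w,y}\phi_v\|-(2L+1)\ge c\Lambda^2,$$
which is also impossible. Hence $\phi_v>7/8$. Since $\lambda'(t)\ge0$, (11) gives $t>3\Lambda$.

This proves (10). In particular, $x$ hits the root.

#### Step 4: The function is a network of small norm

Split the first $d$ coordinates of $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(k)}$, and set
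$$x_\ell=\rho_\ell\theta^{(\ell)},\qquad\rho_\ell=M^{2+(\ell-\min(\ell,q)/2)/s},\qquad J(\theta)=M^{-2s-7}f(x).$$
In $J$, multiply each quadratic term by a fixed compactly supported cutoff in $\theta^{(\ell)}$ that equals one for $\|\theta^{(\ell)}\|\le2$. This changes nothing near $\Theta$.

Split $f_\ell$ into two *pieces*: the part coming from the last sum in (8), and the rest. Regard each piece as a function of only the variables that appear in it. Each derivative of a piece is $O(M^2)$, because its summands are nonzero on disjoint sets. Its support has radius $O(M)$ and volume $O(|V_\ell|M^3)$, since the mask, the tube and the key each contribute a factor $O(\Lambda)$ to the volume.

By Lemma 3, each piece has norm $O(M^{11/2+\min(\ell,q)/2})$. By (3), the change of variables multiplies this by at most
$$M\rho_\ell^s=M^{2s+1+\ell-\min(\ell,q)/2}.$$
Including the factor $M^{-\ell}$, each piece has norm $O(M^{2s+13/2})$. Each quadratic term has norm $O(M^{-\ell}\rho_\ell^2)=O(M^{2s})$, because $s\ge2$.

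Let $J^-$ be $J$ with the leaf term $f_k$ deleted. For large $L$,
$$\|J\|_{(s)}\le\tfrac12,\qquad\sup|J^-|\le\tfrac12,\qquad\sup|J-J^-|\le M^{-k}.\tag{12}$$

We next show that every $\theta\in\Theta$ with $\|\mathcal G(\theta)\|\le\varepsilon_0$ hits the root. Put $\theta^+=\theta+\mathcal G(\theta)$. Then $\nabla J-\mathcal G=\vartheta\theta^+$ with $\vartheta\ge0$, and $\vartheta=0$ unless $\|\theta^+\|=1$.

Suppose that $\vartheta>0$ and the last $p-d$ coordinates of $\theta^+$ have norm below $1/2$. Then some $i\le d$ has $|\theta_i|\ge1/(2\sqrt d)$, with $\theta_i^+$ of the same sign. The pieces involving this coordinate are supported in $|\theta_i|=O(1/M)$. So $\partial_iJ=-M^{-2s-7-\ell}\rho_\ell^2\theta_i$, where $\ell$ is its level. This gives $|\mathcal G_i|\ge|\partial_iJ|>\varepsilon_0$, a contradiction.

Hence either $\vartheta=0$, or those last coordinates have norm at least $1/2$. Since $\nabla J$ vanishes on them, $\vartheta\le2\varepsilon_0$ in both cases. Thus $\|\nabla J(\theta)\|\le3\varepsilon_0$.

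Finally, $\rho_\ell M^{-\ell}\ge M^{2-((s-1)k+q/2)/s}$ for every $\ell$. Therefore $\|\nabla_{x_\ell}f\|\le3M^{-\ell-2}$, and Step 3 applies.

#### Step 5: What can be done from a fixed memory state

Suppose that an algorithm reaches accuracy $\delta\le\varepsilon_0^2/2$ with $T\le M^{3k-4}$ rollouts. Count its output as query $T+1$. By Lemma 4, Step 4 and Markov's inequality, it hits the root with probability at least $1/2$.

Generate return $i$ as $+1$ if $U_i\le J(\theta)$ and $-1$ otherwise, where the $U_i$ are independent and uniform on $[-1,1]$. For a fixed time and a fixed state, the *restarted run* is the execution from that time and state, with the same seed and the same $U_i$. Its initial state is independent of the secrets.

For fixed $y$, a fixed convex combination of one or two secrets lies within distance one of $y$ with probability at most $\pi_0=(2/L)^m$. This is because one coefficient is at least $1/2$. Our choice of $m$ gives $kM^{3k}\pi_0\le1/8$ for large $L$.

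We prove two facts about a fixed restarted run.

**(A)** *There is a random set $X$ of nodes with $\mathbb P(|X|\ge j)\le8^{-j}$ for all $j\ge1$, such that whenever the run hits a nonleaf node outside $X$, it has by then hit all children of that node.*

Reveal all leaf secrets and all $z_{v,0}$. For each query, process the active nonleaf nodes from the deepest level upward. For an active $v\in V_\ell$, proceed as follows.

1. Suppose that $t_\ell$ lies in no middle third, so $z_v(t_\ell)=z_{v,j}$ for a known $j$. If this secret is unrevealed, test whether $\|y_\ell-z_{v,j}\|<1$.
2. Suppose that $t_\ell$ lies in the middle third of $I_j$. If the query does not hit $c(v,j)$, do nothing. If it does, and one of $z_{v,j-1},z_{v,j}$ is revealed, reveal both. If it does, and neither is revealed, test whether $\|y_\ell-z_v(t_\ell)\|<1$.

As in Lemma 5, a successful test reveals the secrets involved.

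This information determines $J$ at the query. After a level is processed, we know whether its active node is hit, and we know the value of its key. By (7), the keys of inactive nodes do not matter. A failed test means $\phi_v=0$. In case 2, a query that does not hit the child has $\phi_v\Gamma_v=0$. In all other cases, $\gamma_v(t_\ell)$ is known.

The run can therefore be simulated with at most $k(T+1)$ tests. Let $X$ be the set of nodes with a successful test. Lemma 5 gives the tail bound.

For a nonleaf $v\notin X$, the revealed secrets always form an initial segment $z_{v,0},\dots,z_{v,j}$. This segment grows only by one index at a time, and only when a query hits $c(v,j+1)$. A hit of $v$ while $z_{v,B}$ is unrevealed would be a successful test. This proves (A).

**(B)** *With probability at least $1-(2/3)^n$, the first $\tau=nM^{2k}/4$ queries of the run hit fewer than $2n$ distinct leaves.* If the run is shorter, this refers to all of its queries.

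Let $\mathbb Q$ be the joint law of the secrets, the seed and these returns when $J$ is replaced by $J^-$. Reveal all nonleaf secrets. At any query, $J^-$ depends on the leaf secrets only through the key of the active leaf. The run can thus be simulated with at most one test per query, and each newly hit leaf is a success. Since $\tau\le M^{3k}$, Lemma 5 shows that the bad event has $\mathbb Q$-probability at most $4^{-n}$.

The $\chi^2$ divergence between $\pm1$ variables with means $J$ and $J^-$ is $(J-J^-)^2/(1-(J^-)^2)$. By (12), it is at most $2M^{-2k}$. Conditioning successively gives
$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le(1+2M^{-2k})^\tau\le e^{n/2}.$$
By Cauchy–Schwarz, the bad event has probability at most $(e^{n/2}4^{-n})^{1/2}\le(2/3)^n$. This proves (B).

#### Step 6: Forced recomputation

Call a time interval *$\ell$-full* if its queries hit at least $2n$ distinct nodes of $V_\ell$.

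Apply (A) to the initial state. With probability at least $7/8$, the set $X$ is empty. So with probability at least $3/8$, the algorithm hits the root and all its descendants. On this event, $[1,T+1]$ is $(q+1)$-full.

If $q=k-1$, apply (B) to the initial state. It gives $T+1>\tau$, with no restriction on memory.

Otherwise $S\le n/5$. Take a union bound over all times and states. Except with probability
$$(T+1)\,2^S\big(8^{-n}+(2/3)^n\big)<\tfrac18,$$
every restarted run has $|X|<n$ and satisfies the conclusion of (B). From any time onward, the actual execution coincides with one of these runs. Fix an outcome in which these properties hold and $[1,T+1]$ is $(q+1)$-full.

Consider an $\ell$-full interval with $q+1\le\ell<k$. Apply (A) at its first time. At least $n$ of the level-$\ell$ nodes that it hits have all their children hit *within the same interval*. By (E), the interval hits at least $Bn/2$ distinct nodes of $V_{\ell+1}$. A query hits at most one node per level. Cutting after every $2n$ new hits therefore produces $B/4$ disjoint $(\ell+1)$-full intervals.

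By (B), every $k$-full interval is longer than $\tau$. In both cases we obtain
$$T+1>(B/4)^{k-q-1}\tau\ge c\,B^{k-1}M^{2k}\ge c\,M^{3k-3},$$
where we used $B^j\ge M^{j-2}$ for $j\le k$. For large $L$, this contradicts $T\le M^{3k-4}$. The Claim follows.

#### Step 7: Choice of parameters

Put $\bar S=\min\{S,\delta^{-s/(2s-1)}\}$ and $H=(\delta^s\bar S)^{-1/(2s-2)}$. Then $\Phi_s(\delta,S)=H^3$ and $\delta^{-1/2}\le H\le\delta^{-1}$.

Let $\kappa_0=(4s^2+15s+4)/(2s-2)$. Choose $k=O_s(1/\zeta)$ such that
$$\frac{3k-4}{k+\kappa_0+1}\ge3-\zeta,$$
and set $p_0=d=O(k^3)$. Let $L$ be the largest multiple of four with $M^{k+\kappa_0}\le H$. For small $\delta$, uniformly in $S$, the number $L$ is large and $M^{k+\kappa_0+1}\ge H$.

Let $q$ be the least integer in $[1,k-1]$ with $B^q\ge10S$, or $q=k-1$ if there is none. Either $q=1$ or $M^{q-3}\le B^{q-1}<10S$, so $M^q\le M^4S$. If $\bar S<S$, then $M^q\le H=\bar S$. In all cases $M^q\le M^4\bar S$. Therefore
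$$(2/\varepsilon_0^2)^s\le M^{(2s-2)k+q+4s^2+15s}\le M^{(2s-2)(k+\kappa_0)}\bar S\le H^{2s-2}\bar S=\delta^{-s}.$$
So $\delta\le\varepsilon_0^2/2$, and the Claim gives
$$T_s(p,\delta,S)>M^{3k-4}\ge H^{3-\zeta}\ge\delta^\zeta\,\Phi_s(\delta,S).\qquad∎$$

### D. Proof of Proposition 1

Take a $1/2$-separated set of at least $\max\{2,e^{cp}\}$ unit vectors orthogonal to $e_1$. For $v$ in this set and $0<r\le1$, let
$$J_v(\theta)=\tfrac1{16}\big[\sigma(\theta_1)+r^2\sigma(\langle v,\theta\rangle/r)\big],$$
with $\pm1$ returns. Assumption 1 holds with $s=2$. The gradient is
$$g=\tfrac1{16}\big[\sigma'(\theta_1)e_1+r\,\sigma'(\langle v,\theta\rangle/r)\,v\big],$$
and its norm on $\Theta$ is bounded below by an absolute constant.

Suppose that $\|\mathcal G(\theta)\|\le c'r$ for a small constant $c'$. Then $g\ne\mathcal G$, so the projection is active and $\theta+\mathcal G=(g-\mathcal G)/\|g-\mathcal G\|$. Hence $\theta=g/\|g\|+O(c'r)$. This gives $|\langle v,\theta\rangle|\le Cr$, so $\sigma'(\langle v,\theta\rangle/r)\ge c$. The component of $\theta$ orthogonal to $e_1$ is therefore $\tau v+O(c'r)$ with $\tau\ge cr$. For small $c'$, its direction determines $v$.

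Take $r=C'\sqrt\delta$ with $C'$ large. By Markov's inequality, an algorithm with accuracy $\delta$ identifies a uniformly random $v$ with probability at least $0.9$. By Fano's inequality, its transcript has mutual information at least $cp$ with $v$.

On the other hand, each return has Kullback–Leibler divergence at most $Cr^4$ from a $\pm1$ variable with mean $\sigma(\theta_1)/16$. By the chain rule, the mutual information is at most $CTr^4$. Thus $T\ge cp\delta^{-2}$. Theorem 1 with $n=\delta^{-2/3}$ gives the matching upper bound. ∎
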